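# BdryGP: exact minimax constants for prediction from function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryGP model of Ding, Mak and Wu is a Gaussian process (GP) emulator whose native space is a mixed Sobolev space with boundary constraints. The optimal orders of its worst-case prediction error follow from recent work on sampling recovery, but the optimal constants have remained open. We determine them for the $L^2$ and $L^\infty$ errors in every dimension $d\ge2$. One sequence of designs attains both. With these designs, $n$ function values are asymptotically as informative as $n$ arbitrary linear measurements. The proof shows that large families of finite-element coefficients can be recovered at the cost of one function value each.

**Keywords:** Gaussian process, kriging, optimal design, sampling numbers, finite-element modeling.

## 1. Introduction

A GP emulator predicts the output $f$ of an expensive computer code on $\mathcal X=[0,1]^d$ from $n$ runs. Since each run is costly, one would like to know the smallest error that $n$ runs can guarantee. Ding, Mak and Wu (2019) studied error rates for their BdryGP model, which builds known boundary values into a product Matérn kernel. Their Theorem 5 states that sparse grids give an $L^p$ error $o(n^{-1})$ and an $L^\infty$ error $O(n^{-1}[\log n]^{2(d-1)})$. These rates need correction (Remark 1 below). The correct benchmark is

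$$\ell_n=\frac{(\log n)^{d-1}}{\pi^d\,(d-1)!\;n}.$$

Even with arbitrary linear measurements, the worst-case error is asymptotically at least $\ell_n$ in $L^2$ and $\sqrt n\,\ell_n$ in $L^\infty$.

Function values are known to attain these orders. Sparse grids do so in $L^\infty$. The $L^2$ order was reached by Dolbeault, Krieg and Ullrich (2023), with better constants by Chkifa et al. (2026), and with explicit designs by Käßemodel, Neumayer and Ullrich (2026) and Dũng (2026). Each of these bounds exceeds the benchmark by a constant factor. Is such a factor the necessary price of observing only function values?

We show that it is not. For every $d\ge2$ and every choice of known boundaries, there are $n$-point designs for which the BdryGP predictor $\hat f_n$ satisfies both

$$\sup_{\|f\|_{\mathcal H}\le1}\|f-\hat f_n\|_{L^2}\sim\ell_n,\qquad \sup_{\|f\|_{\mathcal H}\le1}\|f-\hat f_n\|_{L^\infty}\sim\sqrt n\,\ell_n .$$

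Here $\mathcal H$ is the native space, and $\sim$ means that the ratio tends to one. By comparison, sparse grids lose a power of $\log n$ in $L^2$ and a factor exponential in $d$ in $L^\infty$.

Section 2 reviews the model. Section 3 solves a discrete interpolation problem, and Section 4 transfers the solution to finite-element (FEM) coefficients. Section 5 derives the rates and compares them with earlier ones. Section 6 concludes.

## 2. The BdryGP model

### 2.1. Kernel and prediction error

Fix wavelengths $\omega_j>0$. Let $\mathcal H_j$ consist of the $u\in H^1[0,1]$ that vanish at the endpoints where the boundary of variable $j$ is known, with squared norm

$$\int_0^1(u'^2+\omega_j^2u^2)+\omega_ju(0)^2+\omega_ju(1)^2 .$$

The BdryMatérn kernel is a constant multiple of the reproducing kernel of $\mathcal H=\bigotimes_j\mathcal H_j$. The constant does not affect the predictor, and we take it to be one. We also subtract the mean function, so that known boundary values are zero.

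For a design $\mathbf X$, the predictor $\hat f$ is the orthogonal projection of $f$ onto the span of the kernel sections at $\mathbf X$. Its worst-case error is therefore

$$e_p(\mathbf X)=\sup\{\|f\|_p:\ \|f\|_{\mathcal H}\le1,\ f|_{\mathbf X}=0\}.$$

In particular, $e_\infty^2$ is the maximal posterior variance. Replacing the point evaluations by $n$ arbitrary continuous linear functionals and taking the infimum gives the Gelfand width $c_{n,p}$. It is a lower bound for every deterministic method that uses $n$ linear measurements, including adaptive and nonlinear methods.

### 2.2. Hierarchical difference spaces

Let $\mathcal H_0\subset\mathcal H$ consist of the functions vanishing on all of $\partial\mathcal X$. On $\mathcal H_0$ we use the Brownian norm

$$\|f\|=\|D^{\mathbf 1}f\|_2\le\|f\|_{\mathcal H},\qquad D^{\mathbf 1}=\partial_1\cdots\partial_d,$$

and its inner product. A dyadic box has *shape* $\alpha\in\mathbb N_0^d$ if its sides are $2^{-\alpha_j}$. The normalized product hat functions on dyadic boxes form an orthonormal basis. Write $f=\sum_\alpha f_\alpha$ for the resulting decomposition by shape, and $|\alpha|=\sum_j\alpha_j$. Then $\|f_\alpha\|_2\le2^{-|\alpha|}\|f_\alpha\|$.

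The sparse grid $\mathbf X^{\rm SP}_\kappa$ is the union of the grids with meshes $2^{-\alpha_j-1}$, $|\alpha|<\kappa$. It has $O(2^\kappa\kappa^{d-1})$ points. If $f\in\mathcal H_0$ vanishes on it, then $f_\alpha=0$ for $|\alpha|<\kappa$.

## 3. Interpolation: a discrete model

A value of $f$ is a sum of contributions from boxes of many shapes. We first isolate this structure.

Fix an integer $Q\ge3$. A *word* of length $m$ is a pair $(x,y)$ of strings in $\{0,\dots,Q-1\}^m$. Its *address* at position $j$ is $(x_{<j},y_{>j})$. An *array* $a$ assigns to each position $j$ and each address a $Q\times Q$ matrix $a_j$, indexed by $(x_j,y_j)$, which vanishes where $x_j=0$, $y_j=0$ or $x_j=y_j$. The value of $a$ at a word is

$$F_a(x,y)=\sum_{j=1}^m a_j(x_{\le j},y_{\ge j}).$$

Fix $r\ge1$ integer matrices $\nu_1,\dots,\nu_r$ with zero row and column sums. Let $\mathcal Na$ list the inner products $\langle\nu_i,a_j\rangle$ over all $i$, $j$ and addresses. It has $rmQ^{m-1}$ entries. Vector and array norms in this section are Euclidean.

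**Theorem 1.** *For every $\eta>0$ there are a length $m$ and a set $Y$ of at most $(1+\eta)rmQ^{m-1}$ words such that $F_a|_Y=0$ implies $\|\mathcal Na\|\le\eta\|a\|$.*

Call a set with this implication *$\eta$-good*. Projecting $a$ onto the kernel of $a\mapsto F_a|_Y$ shows that an $\eta$-good set satisfies

$$\|\mathcal Na\|\le\eta\|a\|+C_Y\|F_a|_Y\|\qquad\text{for all arrays }a, \tag{1}$$

with some finite $C_Y$.

The proof alternates two operations. The first makes part of a good set insensitive to perturbations. The second rewires that part so that each added word determines one new entry of $\mathcal Na$. We use the following form of the restricted invertibility principle of Bourgain and Tzafriri (1987).

**Lemma 1** (Marcus, Spielman and Srivastava, 2022). *Let $A\neq0$ have $n_c$ columns, and put $\varrho=\|A\|_F^4/\|AA^\top\|_F^2$. For every positive integer $k\le\varrho$ there are $k$ columns such that every $z$ supported on them satisfies*

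$$\|Az\|^2\ge(1-\sqrt{k/\varrho})^2\,\|A\|_F^2\,\|z\|^2/n_c .$$

*Proof of Theorem 1.* Each $\nu_i$ is a sum of matrices $\pm(\delta_{x,y}-\delta_{0,y}+\delta_{0,0}-\delta_{x,0})$. Concatenating these represents it by a closed walk:

$$\nu_i=\sum_{t=1}^{K_i}(\delta_{x(t),y(t)}-\delta_{x(t+1),y(t)}),\qquad x(K_i+1)=x(1). \tag{2}$$

Put $K=\sum_iK_i$. Fix $c\le1/6$ with $1/c\in\mathbb N$ and $20cKQ\le\eta r$.

We start from the set of all words of length one, which is $0$-good. Suppose that $Y$ is $\eta_0$-good of length $m$. Call a word *free* if $x=0$, $y=0$ or $x=y$. Every array has value zero at free words, so we delete them from $Y$. Put $B=Q^m$ and $\rho=|Y|/B$. We improve $Y$ as long as $\rho/m>(1+\eta)r/Q$. In particular, $|Y|\ge2$.

*Step 1: amplification.* Let $w$ be a large multiple of $K/c^2$, and put $L=wB$ and $M=cw|Y|$. Consider words made of $L$ blocks of length $m$. A *column* consists of a block, its address (the $x$-strings before it and the $y$-strings after it), and an element of $Y$. A word *meets* the column if it has that address and that element in that block. There are $n_c=w|Y|B^L$ columns.

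For $(x,y)\in Y$, consider the permutation of the $B$ strings that maps $x\mapsto y\mapsto0\mapsto x$ and fixes the rest. Its graph consists of $(x,y)$ and free words. Choosing one such permutation for each block, and taking the product of their graphs, gives a set of $B^L$ words. We call this set a *sheet*.

Draw $M$ sheets, making all choices independently and uniformly. Let $A$ be the incidence matrix between their $n_r=MB^L=cn_c$ words, counted with multiplicity, and the columns.

Within a sheet, the row sums have the $\operatorname{Bin}(L,1/B)$ distribution and distinct rows are orthogonal. Hence $\|A\|_F^2=n_rw$, and pairs of rows from the same sheet contribute at most $n_r(w^2+w)$ to $\|AA^\top\|_F^2$.

Now take uniform random words from two different sheets, and let $Z$ count the columns that both meet. Their blocks are independent with a common law $\mu$. This law has uniform marginals and gives mass $1/(|Y|B)$ to each element of $Y$.

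The words share a column in a given block with probability $B^{-L}/(|Y|B)$. They do so in two given blocks $l<l'$ with probability $B^{-L}(|Y|B)^{-2}\theta^{l'-l-1}$, where $\theta=B\sum_e\mu(e)^2$, because they must then coincide in the blocks between. Since

$$1-\theta=\sum_e\mu(e)(1-B\mu(e))\ge\frac{1-1/|Y|}{B}\ge\frac1{2B},$$

we obtain $\mathbb EZ^2\le3\,\mathbb EZ=3wB^{-L}/|Y|$. Pairs of rows from different sheets thus contribute at most $3cn_rw^2$ in expectation.

We can therefore fix sheets with $\|AA^\top\|_F^2\le(1+4c)n_rw^2$, so that $\varrho\ge(1-4c)n_r$. Lemma 1 selects $(1-5c)n_r$ columns on which

$$\|Az\|^2\ge\tfrac14c^3w\|z\|^2 . \tag{3}$$

*Step 2: joining two copies.* Put $J=M/K$. New words have length $m'=2Lm+J$, with a left part of $L$ blocks, $J$ middle positions, and a right part of $L$ blocks. The *outer address* of the left part is the $y$-string after it. That of the right part is the $x$-string before it.

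Fix an array $a$ of length $m'$, a side and an outer address. Each block with its address then carries an array of length $m$. Evaluating these arrays on $Y$ gives a vector $z$ indexed by the columns. The contribution of that side to $F_a$ at the words of the sheets is $Az$.

Any single entry of $z$ or $Az$ equals $F_a$ at one word: fill all remaining positions with $x_i=y_i$, as the addresses dictate. Putting this word in the new set $Y'$ will be called *measuring* the entry. We first measure all entries of all vectors $z$ outside the selected columns.

Next assign $K$ sheets to each middle position. Fix a middle position $j$ and an address there, and fill the other middle positions with $x_i=y_i$. Each of the $K$ sheets has one word compatible with the address on the left, and one on the right.

A *left vertex* is a choice of one of these sheets and a label $y_j$. A *right vertex* is a choice of a sheet and a label $x_j$. An edge between two such vertices specifies a word, at which

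$$F_a=u+a_j(x_j,y_j)+v. \tag{4}$$

Here $u$ depends only on the left vertex, and $v$ only on the right vertex. As $j$ and the address vary, these vertex values run exactly once through all entries of all vectors $Az$.

Each label occurs on $K$ vertices of each side. We can therefore realize the walks (2) as $r$ vertex-disjoint cycles. Put their edges in $Y'$, measure one vertex of each cycle, and measure every vertex outside the cycles. This costs one word per vertex, plus $r$ further words.

*Step 3: error.* Suppose $F_a|_{Y'}=0$. The alternating sum of (4) around a cycle gives $\langle\nu_i,a_j\rangle=0$. Hence all middle entries of $\mathcal Na$ vanish.

Following each cycle from its measured vertex bounds every vertex value by $2K\max|a_j|$, where the maximum is over the matrix at that address. Therefore $\sum\|Az\|^2\le8K^3Q\|a\|^2$, the sum running over sides and outer addresses.

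Apply (3) to each $z$, and (1) to each array of length $m$. This shows that $Y'$ is $(\eta_0+O(w^{-1/2}))$-good. We may therefore make the increase in $\eta_0$ at most $2^{-i}\eta$ in the $i$th round.

*Step 4: size.* The density $\rho'=|Y'|/Q^{m'}$ satisfies

$$\rho'\le2(L\rho+5cM)+rJ/Q\le2L\rho+(1+\eta/2)\,rJ/Q .$$

Thus $\rho'/m'$ is at most the average of $\rho/m$ and $(1+\eta/2)r/Q$ with weights $2Lm$ and $J$. The ratio of these weights is

$$\frac J{2Lm}=\frac{c\rho}{2Km}\ge\frac{cr}{2KQ},$$

and the lower bound does not depend on the round. After finitely many rounds, $\rho/m\le(1+\eta)r/Q$. ∎

## 4. Function spaces: point values and FEM coefficients

A *pattern* is a product $\psi=\psi_1\otimes\cdots\otimes\psi_d$ of continuous piecewise linear functions with finitely many dyadic knots, each vanishing at $0$ and $1$. For a box $R$, let $\psi_R$ be $|R|^{1/2}$ times the affine copy of $\psi$ on $R$, so that $\|\psi_R\|=\|\psi\|$.

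The coefficient $\langle f,\psi_R\rangle$ is a linear combination of integrals of $D^{\mathbf 1}f$ over the cells of $\psi_R$. It can be *measured directly* by evaluating $f$ at the corners of those cells, but this may take many points. The next theorem reduces the cost to one point per coefficient.

Let $b\ge2$ be a power of two. Let $\mathcal R_k$ be the set of $b$-adic boxes of volume $b^{-k}$, so that $|\mathcal R_k|=\binom{k+d-1}{d-1}b^k$.

**Theorem 2.** *Fix $d\ge2$, $b$, a pattern $\psi$ and $\varepsilon>0$. For all large $k$ there is a design of at most $(1+\varepsilon)|\mathcal R_k|$ points such that every $f\in\mathcal H_0$ vanishing on it satisfies*

$$\sum_{R\in\mathcal R_k}\langle f,\psi_R\rangle^2\le\varepsilon^2\|f\|^2 .$$

*The design lies in a sparse grid of level $k\log_2b+O(1)$.*

It suffices to prove this with $\varepsilon$ replaced by a multiple depending on $d$, $b$ and $\psi$.

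### 4.1. Two variables

We need one estimate, which is proved in the Appendix.

**Lemma 2.** *Let $d=2$, $S\ge0$, and $f_\gamma=0$ for $|\gamma|<\kappa-S$. In each dyadic box $R$ of volume $2^{-\kappa}$ choose a rectangle $E_R$ with $|E_R|\le\theta|R|$. Then, with an absolute constant $C$,*

$$2^\kappa\sum_R\Big(\int_{E_R}D^{\mathbf 1}f\Big)^2\le C(S+1)^4\theta^{1/2}\|f\|^2 .$$

*Proof of Theorem 2 for $d=2$.* Include the sparse grid of level $k\log_2b-S$, with $S$ so large that it has at most $\varepsilon|\mathcal R_k|$ points.

By Lemma 2, replacing the values of $D^{\mathbf 1}\psi$ by close enough rationals changes the coefficient vector by at most $\varepsilon\|f\|$. For large $s$, the same holds if we then translate the cells of each $R$ by at most $b^{-s}$ times the sides of $R$, even by amounts depending on $R$. Indeed, a cell and its translate differ by boundedly many thin rectangles in $R$ and its neighbours. Fix such an $s$, with all knots of $\psi$ in $b^{-s}\mathbb Z$. It remains to control one translated rational version of each coefficient.

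*Windows.* Write points as

$$\Big(\sum_{i=1}^{k+s}\xi_ib^{-i},\ \sum_{i=1}^{k+s}\zeta_ib^{-(k+s+1-i)}\Big),$$

with opposite digit orders, as in the Hammersley set. Let $W$ be large, $\Delta=W+s-1$ and $Q=b^\Delta$. For $t\in W\mathbb N_0$ with $t+\Delta\le k+s$, the *window* at $t$ consists of the positions $t+1,\dots,t+\Delta$.

Fixing the $\xi_i$ before a window and the $\zeta_i$ after it defines a *window box* of volume $b^{W-1-k}$. Assign to it the $Wb^{W-1}$ boxes $R\in\mathcal R_k$ inside it. Their first sides are $b^{-t},\dots,b^{-t-W+1}$, and their cell corners lie on the grid of relative mesh $1/Q$.

A fraction at most $4/W$ of these boxes touch the top or right edge of the window box. We measure their coefficients directly. After clearing denominators, the other $r$ coefficients are given by integer $Q\times Q$ matrices $\nu_1,\dots,\nu_r$. These have zero row and column sums and are the same for all window boxes. Apply Theorem 1 to them with a small $\eta\le\varepsilon$, obtaining $m$ and $Y$.

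Let $G$ be large. All but boundedly many windows can be partitioned into *chains* of $m$ windows with spacing $GW$. Boxes of $\mathcal R_k$ not assigned to a chain are measured directly, at cost $O(b^k)$.

*The points.* Fix a chain, and a digit $u_i$ for each position outside its windows. To a word $(x,y)$ associate the following point. In the $j$th window, the digits $\xi$ spell $x_j$ and the digits $\zeta$ spell $y_j$, each in order of significance. Elsewhere $\xi_i=\zeta_i=u_i$, except that $\zeta_i=0$ before the first window and $\xi_i=0$ after the last.

The two coordinates have total length $k+O(1)$, which gives the claim about the sparse grid. Also, the pairs consisting of $u$ and an address at $j$ correspond bijectively to the boxes of the $j$th window.

Let $F(x,y)$ be the value of $f$ at this point. Let $x^{(i)}$ be $x$ with the entries after $i$ set to zero, and let $y^{(j)}$ be $y$ with the entries up to $j$ set to zero. For every chain and every $u$, include the points of:

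- the words in $Y$;
- all words $(x^{(j)},y^{(j)})$ with $0\le j\le m$;
- all words $(x^{(j)},y^{(j-1)})$ with $x_j=y_j$.

The last two lists contain at most $3mQ^m$ words, which is $3b^s/W$ per assigned box. For large $W$, the whole design has at most $(1+O(\varepsilon))|\mathcal R_k|$ points.

*The error.* Let $f$ vanish on the design, and put

$$a_{ij}=F(x^{(i)},y^{(j-1)})-F(x^{(i-1)},y^{(j-1)})-F(x^{(i)},y^{(j)})+F(x^{(i-1)},y^{(j)}).$$

The second list gives $F=\sum_{i\ge j}a_{ij}$ and $a_{jj}=F(x^{(j)},y^{(j-1)})$. With the third list, it shows that $a=(a_{jj})_j$ is an array. As $(x_j,y_j)$ varies, $a_{jj}$ evaluates $f$ on the grid of the window box, translated by less than one mesh. So $b^{k/2}\mathcal Na$ is a fixed multiple of the translated coefficients that we want. By (1),

$$\|\mathcal Na\|\le\eta\|a\|+C_Y\sum_{i>j}\|a_{ij}|_Y\|. \tag{5}$$

For $i\ge j$, the number $a_{ij}$ is the integral of $D^{\mathbf 1}f$ over a rectangle. This rectangle lies in the box that fixes the $\xi$-digits before window $i$ and the $\zeta$-digits after window $j$. The box has volume $b^{W-1-k-(i-j)GW}$, and for given $i,j$ it determines the chain and $u$. Summing over chains and $u$, Lemma 2 gives

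$$b^k\sum\|a\|^2\le C_1\|f\|^2,\qquad b^k\sum\|a_{ij}|_Y\|^2\le C_2G^4b^{-GW}\|f\|^2\quad(i>j).$$

Here $C_1$ is independent of $\eta,m,G,k$, and $C_2$ is independent of $G,k$. In (5), choose first $\eta$ small and then $G$ large. ∎

### 4.2. More variables

*Proof of Theorem 2 for $d\ge3$.* We use induction on $d$. Write $\psi=\psi_1\otimes\psi_2\otimes\psi'$, and indicate dimensions by superscripts.

Take the plan from Section 4.1 for $\psi_1\otimes\psi_2$ at a large fixed level $k_0$, and call the resulting design $\mathbf X$. Its coordinates, and the knots of all the $(\psi_1\otimes\psi_2)_R$, are multiples of $b^{-k_0-s}$ for some $s$ independent of $k_0$. We may assume that $s\le k_0$ and $b^{k_0+s}\le\varepsilon|\mathcal R^{(2)}_{k_0}|$.

Let $\mathcal V\subset\mathcal H_0^{(2)}$ be the space of bilinear splines with this mesh. As in (1),

$$\Big(\sum_R\langle v,(\psi_1\otimes\psi_2)_R\rangle^2\Big)^{1/2}\le\varepsilon\|v\|+C_{\mathbf X}\|v|_{\mathbf X}\|_{\ell^2},\qquad v\in\mathcal V. \tag{6}$$

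Let $g_x(y)=x\wedge y-xy$ be the Brownian bridge kernel. For each interior mesh point $x_2$, the function $g_{x_2}\otimes\psi'$ is a pattern in $d-1$ variables. By induction it has designs $\mathbf Y_{x_2,k'}$ for all $k'\ge k_*$, with a parameter $\varepsilon'\le\varepsilon$ to be chosen.

Consider every $b$-adic interval $I$ of length $b^{-t}$, where $t\in(k_0+1)\mathbb N_0$ and $k'=k-k_0-t\ge k_*$. Include the following points:

- $\{x_1^I\}\times\mathbf Y_{x_2,k'}$ for each interior $(x_1,x_2)\in\mathbf X$, where $x_1^I$ is the affine image of $x_1$ in $I$;
- $\partial I\times\mathbf Y_{x_2,k'}$ for each interior mesh point $x_2$.

Each box $E=I\times E'$ with $E'\in\mathcal R^{(d-1)}_{k'}$ contains a copy of $\mathcal R^{(2)}_{k_0}$ in its first two variables. These copies consist of distinct members of $\mathcal R_k$, and they include all members whose second side is at most $b^{-k_0-k_*}$. Measure the remaining $O(b^kk^{d-2})$ coefficients directly.

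The total cost is at most $((1+3\varepsilon)(1+\varepsilon)+o(1))|\mathcal R_k|$. The coordinates again have total length $k+O(1)$.

Let $f$ vanish on this design. Define $v_E\in\mathcal V$ by $\langle v_E,\chi\rangle=\langle f,(\chi\otimes\psi')_E\rangle$ for $\chi\in\mathcal V$. Boxes $E$ of one shape are disjoint. A given $f_\gamma$ affects $v_E$ for at most two values of $t$, and for at most $C_{\psi'}$ shapes in the last $d-2$ variables. These data determine the shape of $E$. Hence $\sum_E\|v_E\|^2\le C'_{\psi'}\|f\|^2$.

Next, $v_E(x_1,x_2)=\langle f_{I,x_1},(g_{x_2}\otimes\psi')_{E'}\rangle$, where $f_{I,x_1}$ is the inner product of $f$ with $(g_{x_1})_I$ in the first variable. This function is a combination of the slices of $f$ at $x_1^I$ and $\partial I$, so it vanishes on $\mathbf Y_{x_2,k'}$. Moreover $\sum_I\|f_{I,x_1}\|^2\le2\|f\|^2$. It follows that

$$\sum_E\|v_E|_{\mathbf X}\|_{\ell^2}^2\le2|\mathbf X|\,\varepsilon'^2\|f\|^2 .$$

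Apply (6) to each $v_E$ and take $\varepsilon'$ small. ∎

### 4.3. An FEM eigenbasis

We now choose the patterns. Let $b=2^{2^l}$ with $l\ge1$. For $1\le h<b$, let $\varphi_h$ be piecewise linear with

$$\varphi_h(i/b)=\frac{\sqrt2\,\sin(\pi hi/b)}{2b\sin(\pi h/(2b))},\qquad 0\le i\le b .$$

These are the FEM eigenfunctions of the Dirichlet Laplacian. They are orthonormal in the Brownian norm and orthogonal in $L^2$. The min–max principle gives $\|\varphi_h\|_2\le1/(\pi h)$.

Let $\varphi_{\mathbf h,R}$ be the copies of $\bigotimes_j\varphi_{h_j}$ on all $b$-adic boxes. They form an orthonormal basis of $\mathcal H_0$. Assign them the frequencies

$$\tau(\mathbf h,R)=\pi^dh_1\cdots h_d/|R| .$$

Different shapes are not orthogonal in $L^2$, and we need to separate their interactions. In one variable, let $\Pi_m$ be the $L^2$ projection onto discontinuous piecewise linear functions with mesh $2^{-m}$. Put

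$$U_qf=\sum_\alpha\big(\mathrm{Id}-\Pi_{2^q\lfloor\alpha/2^q\rfloor}\big)f_\alpha .$$

The levels in a block $[m,m+2^q)$, with $m\in2^q\mathbb N_0$, are mapped into the range of $\Pi_{m+2^q}-\Pi_m$. These ranges are mutually orthogonal. Therefore

$$\|U_lf\|_2^2\le\sum_{h,I}\tau(h,I)^{-2}\langle f,\varphi_{h,I}\rangle^2, \tag{7}$$

and this inequality tensorizes. Finally, let $U_l^{(i)}$ act as $\mathrm{Id}-U_l$ in variable $i$ and as $U_l$ in the others.

## 5. Convergence rates for BdryGP

### 5.1. $L^2$ and $L^\infty$ convergence rates

**Theorem 3.** *Let $d\ge2$, with any wavelengths and any set of known boundaries. There are designs $\mathbf X_n$ of at most $n$ points such that*

$$e_2(\mathbf X_n)\sim c_{n,2}\sim\ell_n,\qquad e_\infty(\mathbf X_n)\sim c_{n,\infty}\sim\sqrt n\,\ell_n .$$

The proof uses two lemmas, both proved in the Appendix. The first counts the low frequencies and bounds the variance of the rest. Write $\mathcal L=(\log N)^{d-1}/(\pi^d(d-1)!)$.

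**Lemma 3.** *Given $\varepsilon>0$, for all large $b$ and then all large $N$,*

$$\#\{(\mathbf h,R):\tau\le N\}\le(1+\varepsilon)N\mathcal L,\qquad \sup_x\sum_{\tau>N}\varphi_{\mathbf h,R}(x)^2\le(1+\varepsilon)\mathcal L/N .$$

The second removes the interactions between distant shapes. The idea of grouping levels and correcting them with digital nets is due to Käßemodel, Neumayer and Ullrich (2026); see also Dũng (2026). Here the cost and the error must both be arbitrarily small.

**Lemma 4.** *Given $\delta>0$, for all large $l$ and then all large $\kappa$, there is a set of at most $\delta2^\kappa\kappa^{d-1}$ points with the following property. If $f\in\mathcal H_0$ vanishes on it and on $\mathbf X^{\rm SP}_\kappa$, then*

$$\Big\|f-U_l^{\otimes d}f-\sum_iU_l^{(i)}f\Big\|_2\le\delta2^{-\kappa}\|f\| .$$

*Proof of Theorem 3.*

*Lower bounds.* These are classical; compare Cobos, Kühn and Sickel (2016). Sine products diagonalize $\|\cdot\|_{\mathcal H}^2$ on $\mathcal H_0$, with eigenvalues $\prod_j(\omega_j^2+\pi^2h_j^2)$. Write these as $\lambda_1\le\lambda_2\le\cdots$.

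If a positive decreasing sequence satisfies $\sigma_h\sim1/(\pi h)$, then the $n$th largest of its $d$-fold products is $\sim\ell_n$ (Krieg, 2018). Comparing with the smallest and largest $\omega_j$ gives $\lambda_n^{-1/2}\sim\ell_n$.

Let $V\subset\mathcal H_0$ be closed, of codimension at most $n$, with reproducing kernel $k_V$ for $\|\cdot\|_{\mathcal H}$. By the min–max principle, its $i$th eigenvalue is at most $\lambda_{n+i}$. Since $\sup_xk_V(x,x)\ge\int k_V(x,x)\,dx$, we obtain

$$c_{n,2}\ge\lambda_{n+1}^{-1/2}\sim\ell_n,\qquad c_{n,\infty}^2\ge\sum_{i>n}\lambda_i^{-1}\sim n\ell_n^2 .$$

*The design for $\mathcal H_0$.* In this part, $C$ depends only on $d$. Fix $\varepsilon\in(0,1)$ and put $N=1/\ell_n$, so that $N\mathcal L\sim n$ and $\mathcal L/N\sim n\ell_n^2$. Choose $\kappa$ with $\varepsilon N/2<2^\kappa\le\varepsilon N$. Fix $l$ so large that Lemma 3 applies, Lemma 4 applies with $\delta=\varepsilon^2$, and $\log b\ge\varepsilon^{-2}$.

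Include $\mathbf X_\kappa^{\rm SP}$ and the set from Lemma 4. This costs at most $C\varepsilon n$ points.

Within the span of the $\varphi_h$, let $\chi_1,\chi_2$ be an orthonormal basis of the orthogonal complement of the kernel of $\Pi_0$. We target two families of coefficients:

- (a) those of $\varphi_{\mathbf h,R}$ with $\tau\le N$;
- (b) for each $i$, those of the patterns with $\chi_1$ or $\chi_2$ in variable $i$ and $\varphi_{h_j}$ elsewhere, on boxes with $\prod_{j\ne i}h_j\le|R|N/\varepsilon$.

Family (a) has at most $(1+\varepsilon)N\mathcal L$ members. To count family (b), put $y=b^{-k}N/\varepsilon$. A box in $\mathcal R_k$ admits no index $(h_j)_{j\neq i}$ if $y<1$, and at most $\min\{y(1+\log b)^{d-2},b^{d-1}\}$ indices otherwise. The values of $y$ form a geometric progression with ratio $b$. So family (b) has at most

$$C\varepsilon^{-1}N(\log_bN)^{d-1}(\log b)^{d-2}\le C\varepsilon n$$

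members.

Coefficients on boxes in $\mathcal R_k$ with $b^{k+d}\le2^\kappa$ already vanish because of the sparse grid. There remain boundedly many pairs of a pattern and a level, each with $k=\log_bN+O(1)$. Add the design of Theorem 2 for each pair.

The total is at most $(1+C\varepsilon)n$ points. If $f$ vanishes on all of them and $\|f\|\le1$, then the vector of targeted coefficients has norm at most $\varepsilon'$. Here $\varepsilon'$ can be made arbitrarily small *after* $\varepsilon$ and $b$ have been fixed.

*The uniform error.* Each point lies in $O(\mathcal L)$ boxes of the remaining levels. Cauchy–Schwarz and Lemma 3 give

$$\|f\|_\infty\le(1+\varepsilon+C_{\varepsilon,b}\,\varepsilon')(\mathcal L/N)^{1/2}.$$

*The $L^2$ error.* Every nonzero coefficient has $\tau\ge\varepsilon N/(2b^d)$. So (7) gives

$$\|U_l^{\otimes d}f\|_2\le(1+C_{\varepsilon,b}\,\varepsilon')/N .$$

For $U_l^{(i)}f$, use (7) in the variables other than $i$, with indices $\mathbf h',R'$. In variable $i$, the operator $\mathrm{Id}-U_l$ acts on the component of each $b$-adic interval as a rescaled copy of $\Pi_0$. Hence

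$$\|U_l^{(i)}f\|_2^2\le\sum_{\mathbf h',R'}\Big(\sum_{t\ge0}\frac{b^{-t}|R'|}{\prod_{j\ne i}h_j}\,\beta_{t,\mathbf h',R'}\Big)^2,$$

where $\beta_{t,\mathbf h',R'}$ is the Euclidean norm of the $\chi_1,\chi_2$ coefficients over the intervals of length $b^{-t}$. Note that $\sum\beta^2\le1$.

The weights below $\varepsilon/N$ decrease geometrically in $t$, and contribute at most $2\varepsilon/N$ to the norm. All other terms belong to family (b), and contribute at most $C_{\varepsilon,b}\,\varepsilon'/N$. Lemma 4 bounds the rest of $f$ by $2\varepsilon/N$. For small $\varepsilon'$ and large $n$, we conclude that

$$\|f\|_2\le(1+C\varepsilon)\ell_n\|f\|,\qquad\|f\|_\infty\le(1+C\varepsilon)\sqrt n\,\ell_n\|f\| . \tag{8}$$

*Unknown boundaries.* Let $P_ju$ solve $v''=\omega_j^2v$ with the endpoint values of $u$. Then $f^\circ=\bigotimes_j(\mathrm{Id}-P_j)f$ is the orthogonal projection of $f\in\mathcal H$ onto $\mathcal H_0$. In particular, $\|f^\circ\|\le\|f\|_{\mathcal H}$.

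Add the projections of all design points onto all faces of the cube. For the points of Lemma 4 this costs $C\varepsilon n$. All other points lie in a sparse grid of level $\log_2N+O(1)$, so they have only $O(N(\log N)^{d-2})=o(n)$ projections. If $f$ vanishes on the enlarged design, then $f^\circ$ vanishes on the original design and satisfies (8).

The difference $f-f^\circ$ is a finite sum of traces of $f$ on proper faces, multiplied by bounded functions. Each trace lies in a space of the same kind in fewer variables, with norm $O(\|f\|_{\mathcal H})$.

Add the vertices, and $\lceil n/\sqrt{\log n}\,\rceil$ points on each other proper face. Use equally spaced points on edges, and the present theorem, by induction on $d$, on larger faces. For $\|f\|_{\mathcal H}\le1$, the traces are then $O(\ell_n(\log n)^{-1/2})$ in $L^2$ and $O(\sqrt n\,\ell_n(\log n)^{-3/4})$ in $L^\infty$.

Thus (8) holds on $\mathcal H$, with its own norm, using $(1+C\varepsilon)n$ points. Since $\ell_{\lfloor\theta n\rfloor}\sim\ell_n/\theta$ for fixed $\theta>0$, rescaling $n$ and letting $\varepsilon\to0$ slowly completes the proof. ∎

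*Remark 1.* By the uniform boundedness principle, the lower bounds rule out the rates stated in Theorem 5 of Ding, Mak and Wu (2019) for $d\ge2$ and $p\ge2$. For any sequence of designs, some fixed $f\in\mathcal H_0$ has $\limsup n\|f-\hat f_n\|_2=\infty$, and some has $\limsup\sqrt n\,\|f-\hat f_n\|_\infty=\infty$.

*Remark 2.* The condition $d\ge2$ is necessary. For $d=1$, every design misses an open interval of length $1/(n+1)$. A hat function on that interval shows that $e_\infty\ge(\pi/2-o(1))\sqrt n\,\ell_n$.

### 5.2. Probabilistic uniform rate

**Corollary 1.** *Let $Z$ be a centered GP whose covariance is the kernel of $\mathcal H$. On the designs of Theorem 3,*

$$\mathbb E\|Z-\hat Z_n\|_\infty\le(1+o(1))\sqrt{2dn\log n}\;\ell_n .$$

*Proof.* The residual is Gaussian with variance at most $e_\infty(\mathbf X_n)^2$. Its expected absolute maximum on the grid of mesh $1/n$ is therefore at most $e_\infty(\mathbf X_n)\sqrt{2\log(2(n+1)^d)}$.

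Its increments have variance $O(|x-y|)$. Chaining through the grids of mesh $2^{-j}/n$ adds $O(\sqrt{\log n/n})$, which is negligible. ∎

The order of this bound is the one known for optimal series approximation of the Brownian sheet (Kühn and Linde, 2002). Theorem 3 supplies an explicit constant, which we do not claim is sharp.

### 5.3. Comparison with existing results

We first quantify the loss incurred by sparse grids.

**Proposition 1.** *For $d\ge2$ and $n=|\mathbf X_\kappa^{\rm SP}|$,*

$$\liminf_{\kappa\to\infty}\frac{e_\infty(\mathbf X^{\rm SP}_\kappa)}{\sqrt n\,\ell_n}\ge\sqrt2\,(\log2)\Big(\frac{\pi}{3\log2}\Big)^d>0.98\cdot1.51^d .$$

*Proof.* Let $z=(1/3,\dots,1/3)$, and let $\phi_\alpha$ be the normalized hat of shape $\alpha$ whose support contains $z$. Then $\phi_\alpha(z)^2=9^{-d}2^{-|\alpha|}$.

Put $f=\sum\phi_\alpha(z)\phi_\alpha$, summed over $|\alpha|\ge\kappa$ with $\min_j\alpha_j\ge\sqrt\kappa$. This function vanishes on the sparse grid, and

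$$f(z)=\|f\|^2\sim2\cdot9^{-d}\,2^{-\kappa}\kappa^{d-1}/(d-1)! .$$

It also vanishes on coordinate hyperplanes with spacing at most $2^{-\sqrt\kappa}$. Poincaré's inequality therefore gives $\|f\|_{\mathcal H}\sim\|f\|$. Finally, $n\sim2^\kappa\kappa^{d-1}/(d-1)!$ and $\kappa\sim\log n/\log2$. ∎

Table 1 compares the ratios of the worst-case error to the Gelfand width. Some of the cited results are stated for periodic mixed Sobolev spaces or for general native spaces.

| Work | Design | Norm | Asymptotic ratio |
|---|---|---|---|
| Theorem 3 | Sections 3–5 | $L^2$ and $L^\infty$ | $1$ |
| Dũng (2018) | Sparse grid | $L^2$ | of order $(\log n)^{(d-1)/2}$ |
| Proposition 1 | Sparse grid | $L^\infty$ | more than $0.98\cdot1.51^d$ |
| Dolbeault et al. (2023) | Subsampled random | $L^2$ | at most a large absolute constant |
| Krieg et al. (2025) | Subsampled random | $L^\infty$ | at most an absolute constant |
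| Chkifa et al. (2026), Corollary 12 | Sequential | $L^2$ | at most about $15$ |
| Käßemodel et al. (2026); Dũng (2026) | Sparse grid and nets | $L^2$ | at most $C_d$ |

*Table 1. Worst-case error relative to optimal linear information.*

Neumayer and Ullrich (2026) give a sharp comparison of sampling and Gelfand widths in the uniform norm over general kernels. Exact constants for mixed Sobolev spaces were obtained by Kühn, Sickel and Ullrich (2015) and Cobos, Kühn and Sickel (2016), but for methods that observe Fourier coefficients. To our knowledge, Theorem 3 gives the first exact worst-case constants for these spaces in $d\ge2$ when only function values are observed.

## 6. Conclusion

In two or more dimensions, BdryGP with a suitable design is asymptotically minimax in both $L^2$ and $L^\infty$, including the constant. This holds even in competition with methods that use arbitrary linear measurements. With the normalization of Section 2, neither the wavelengths nor the choice of known boundaries affects the constants.

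The result is asymptotic for fixed $d$. The construction needs extremely large $n$, and it is not a practical design algorithm. Efficient constructions, and the exact constants for $p\notin\{2,\infty\}$, are not settled here.

## Appendix

### A.1. Proof of Lemma 2

Put $g_\gamma=D^{\mathbf 1}f_\gamma$. Let $R$ have shape $\alpha$, and let $t=\max_j(\gamma_j-\alpha_j)_+$. In variable $j$, the function $g_\gamma$ has mean zero on dyadic intervals of length $2^{-\gamma_j}$. So only a part of $E_R$ of area at most $\min(\theta,2^{1-t})|R|$ contributes to its integral. This gives

$$|R|^{-1/2}\Big|\int_{E_R}g_\gamma\Big|\le2\,\theta^{1/4}2^{-t/4}\|g_\gamma\|_{L^2(R)} .$$

Since $|\gamma|\ge|\alpha|-S$, at most $(S+2t+1)^2$ differences $\gamma-\alpha$ correspond to a given $t$. Sum the squares over the boxes of each shape, and apply Young's convolution inequality on $\mathbb Z^2$. ∎

### A.2. Proof of Lemma 3

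Define measures on $[0,\infty)$ with atoms at $\log(\pi hb^t)$, for $t\ge0$ and $1\le h<b$. The measure $\mu$ has masses $1/(\pi h)$. The measure $\mu_x$ has masses $\pi h\,\varphi_h(\{b^tx\})^2$, where braces denote the fractional part. The two quantities in the lemma are

$$N\int_{u\le\log N}e^{u-\log N}\,d\mu^{*d}(u),\qquad \frac1N\int_{u>\log N}e^{\log N-u}\,d(\mu_{x_1}*\cdots*\mu_{x_d})(u). \tag{9}$$

Partition the half-line into intervals of a small length $\eta$. Each atom has mass $O(1/h)$, so each interval has mass $O(1)$ under any of these measures. We claim that this mass is at most $(1+\eta)\eta/\pi$, except for at most $C_\eta$ intervals for each $t$.

Consider an interval corresponding to $h\in[H,e^\eta H)$ with $C'_\eta\le H\le b/C'_\eta$. This excludes only $O_\eta(1)$ intervals for each $t$. For $\mu$, the claim follows by comparing the sum with an integral. At a mesh point $z$,

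$$\pi h\,\varphi_h(z)^2=\frac{1-\cos2\pi hz}{\pi h}\Big(\frac{\pi h/(2b)}{\sin(\pi h/(2b))}\Big)^2,$$

and the last factor is close to one.

Put $z'=\min(z,1-z)$. The sum of $h^{-1}\cos2\pi hz$ over the interval is nonnegative if $Hz'\le1/12$. It is $O(1/(Hz'))$ by summation by parts. So only $O_\eta(1)$ further intervals fail. Between mesh points, $\varphi_h^2$ is at most a convex combination of its two neighbouring values, with weights independent of $h$. This proves the claim.

Now split (9) according to the indices $(i_1,\dots,i_d)$ of the intervals. There are $\binom{M+d-1}{d-1}$ tuples with sum $M$. Since $d\ge2$, only $O_\eta\big((1+M/\log b)(M+1)^{d-2}\big)$ of them contain an exceptional index. Summing the geometric weights over $M$ bounds each integral by

$$\big(1+O(\eta)+O_\eta(1/\log b)+o(1)\big)\mathcal L,$$

uniformly in $x$. Choose first $\eta$, then $b$. ∎

### A.3. Proof of Lemma 4

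Constants in this proof depend only on $d$. Choose $\bar q$ with $2\kappa\le2^{\bar q}<4\kappa$. On each single shape, the operator in the lemma has $L^2$ norm at most $C$. Shapes with some $\alpha_j\ge2^{\bar q}$ therefore contribute $o(2^{-\kappa})\|f\|$, and we discard them.

*Decomposition.* Put $T_0=U_0$, $T_q=U_q-U_{q-1}$ for $1\le q\le\bar q$, and $T_{\bar q+1}=\mathrm{Id}-U_{\bar q}$. Each of these has the form

$$T_qf=\sum_mA_m\Pi_m\sum_{m\le\alpha<m+w}f_\alpha,\qquad w=\max(1,2^{q-1}). \tag{10}$$

Here $m$ runs through certain multiples of $w$, and the $A_m$ are contractions with mutually orthogonal ranges:

- For $1\le q\le\bar q$, take the odd multiples and $A_m=\Pi_m-\Pi_{m-w}$.
- For $q=\bar q+1$, take only $m=0$.
- For $q=0$, let $A_m$ send the mean of each hat on its support to the hat minus that mean.

The operator $\mathrm{Id}-U_{q-1}$ also has the form (10), but without orthogonal ranges.

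The operator in the lemma is the sum of $\bigotimes_jT_{q_j}$ over tuples with at least two entries above $l$. Let $i$ be the first index of a largest entry. Fix $i$ and the other entries, whose maximum $q^*$ exceeds $l$. Summing over $q_i$ gives the factor $\mathrm{Id}-U_{q^*-1}$, $\mathrm{Id}-U_{q^*}$ or zero in variable $i$.

Call the resulting tensor product $T$. Let $w_j$ be its block lengths, and put $\Gamma=\prod_{j\ne i}w_j$. Note that $w_i\ge w_j$ for all $j$. We show that $C\Gamma^{-1/4}2^\kappa\kappa^{d-1}$ points suffice to ensure

$$\|Tf\|_2\le C\,\Gamma^{-1/4}(1+\log\Gamma)^d\,2^{-\kappa}\|f\| . \tag{11}$$

Both factors involving $\Gamma$ are summable over $(q_j)_{j\ne i}$. Their sums over $q^*>l$ therefore tend to zero as $l\to\infty$, which proves the lemma.

*Points.* Put $\kappa'=\kappa+\lceil\frac34\log_2\Gamma\rceil$. We use two facts from Niederreiter (1992, Chapter 4). For some $t=t(d)$, there is a net of $2^{\kappa'}$ points with exactly $2^t$ points in every dyadic box of volume $2^{t-\kappa'}$. Such a net with $2^j$ points has star discrepancy at most $C(1+j)^{d-1}2^{-j}$.

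Let $f_{[m]}$ be the sum of the $f_\alpha$ over a block $\prod_j[m_j,m_j+w_j)$ of $T$. Each value of $f_{[m]}$ is a combination of at most $4^d$ values of $f$. For every block with $\kappa-\sum_jw_j\le|m|\le\kappa'$, include the points that force $f_{[m]}$ to vanish on the net. Blocks with smaller $|m|$ already vanish because of the sparse grid.

There are at most $C\kappa^{d-1}/\Gamma$ choices of $(m_j)_{j\ne i}$, and at most $C$ choices of $m_i$ for each. This gives the stated cost.

*Error.* We claim that every block satisfies

$$\|\Pi_mf_{[m]}\|_2\le C2^{-\kappa'}\sum_\alpha\vartheta(\kappa'-|\alpha|)\,\|f_\alpha\|,\qquad \vartheta(j)=\begin{cases}(1+j)^{d-1},&j\ge0,\\2^{j/2},&j<0,\end{cases} \tag{12}$$

where $\Pi_m=\bigotimes_j\Pi_{m_j}$ and the sum is over the block. For $|m|>\kappa'$, this follows from $\|f_\alpha\|_2\le2^{-|\alpha|}\|f_\alpha\|$.

Otherwise, take $\chi$ in the range of $\Pi_m$ with $\|\chi\|_2=1$. Let $\mathsf Q$ be the average over the net. Since $f_{[m]}$ vanishes on the net,

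$$\int f_{[m]}\chi=\sum_\alpha\Big(\int f_\alpha\chi-\mathsf Q(f_\alpha\chi)\Big).$$

The step function equal to $\sup|\chi|$ on each box of shape $m$ has $L^2$ norm at most $C$. In particular, $\mathsf Q(\chi^2)\le C$. Put $j=\kappa'-|\alpha|$.

If $j\ge t$, each box of shape $\alpha$ contains a rescaled net with $2^j$ points. The Koksma–Hlawka inequality on these boxes bounds the term by $C(1+j)^{d-1}2^{-j}\|f_\alpha\|_2$.

If $j<t$, each such box contains at most $2^t$ points. Hence $\mathsf Q(f_\alpha^2)\le C2^{-\kappa'-|\alpha|}\|f_\alpha\|^2$, and Cauchy–Schwarz bounds both parts of the term. This proves (12).

Finally, different choices of $(m_j)_{j\ne i}$ give orthogonal contributions to $Tf$. For one such choice, at most $\Gamma$ shapes have a given value of $|\alpha|$, and only $|\alpha|\ge\kappa$ occurs. Sum (12) over $m_i$ and apply Cauchy–Schwarz. The resulting factor is $C2^{-\kappa'}\Gamma^{1/2}(1+\log\Gamma)^d$, which gives (11). ∎
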